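\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{Optimal error probabilities for testing correlation\\ of unlabeled random graphs}
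\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing whether two unlabeled random graphs on $n$ nodes are independent or have edge correlation $\rho$. Wu, Xu and Yu, and later Ding and Du, located the thresholds at which the total variation distance between the two hypotheses passes from $o(1)$ to $1-o(1)$. We determine the size of both $o(1)$ terms. Below the threshold, when $\rho\to0$, the distance is $(1+o(1))\rho/\pi$ for Gaussian weights and for dense and sparse \ER{} graphs. Above the threshold we find the optimal error probability up to a factor $1+o(1)$ for Gaussian weights, and its logarithm up to a factor $1+o(1)$ for \ER{} graphs. The one exception is the case of bounded degree with subsampling probability above $1/2$, where our bounds on the logarithm differ by a factor of at most two. For sparse graphs the exponent is the lower-tail rate of the maximal subgraph density of a random graph of bounded average degree.

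Below the threshold, the proofs use a noise operator to turn a crude truncated second moment bound into an asymptotic expansion of the likelihood ratio. Above it, they bound the likelihood ratio under a tilted or conditioned version of the planted model.
\end{abstract}

\tableofcontents

\section{Introduction}

When two networks are observed without node labels, any dependence between them has to be inferred from their isomorphism classes. Wu, Xu and Yu \cite{WXY23} asked how much correlation is needed for this. We ask how well the best test performs at a given correlation.

Let $m=\binom n2$. A permutation $\sigma$ of $[n]$ acts on pairs of nodes, and for a weighted graph $B$ we write $B^\sigma_e=B_{\sigma e}$.

\begin{problem}
Let $P$ be the law of a pair of edge weights and $Q$ the product of its marginals. We observe weighted graphs $A,B$ on $[n]$. Under the null law $\calQ$, the pairs $(A_e,B_e)$ are i.i.d.\ with law $Q$. Under the planted law $\calP$, a hidden permutation $\sigma$ is drawn uniformly, and the pairs $(A_e,B^\sigma_e)$ are i.i.d.\ with law $P$. The smallest possible sum of the type I and type II errors is
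\[
\calR=1-\TV(\calP,\calQ).
\]
Find the rate at which $\calR$ tends to $1$ below the detection threshold, and to $0$ above it.
\end{problem}

We treat the two models of \cite{WXY23}.
\begin{itemize}
\item (Gaussian Wigner model). $P$ is the law of two standard normals with correlation $\rho\in(0,1)$.
\item (\ER{} graphs). Each graph independently keeps each edge of a common parent $\calG(n,p)$ with probability $s$, where $0<p<1$ and $0<s\le1$. The edge density is $q=ps$ and the correlation is $\rho=s(1-p)/(1-q)$. Conversely, $s=q+\rho(1-q)$. Complementing both graphs replaces $(q,\rho)$ by $(1-q,\rho)$, so we assume $q\le1/2$ without loss of generality. We also assume $n^2q\to\infty$.
\end{itemize}
The \emph{dense regime} is $p=n^{-o(1)}$, where $p\to1$ is allowed. The \emph{sparse regime} is $p\vee\frac1n=n^{-\alpha+o(1)}$ with a fixed $\alpha\in(0,1]$.

\subsection{Main results}

Let $\ell=dP/dQ$, let $I=\KL(P\|Q)$, and let $h=\log n!$. Define
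\begin{equation}\label{eq:E}
\Lambda(u)=\log\E_P[\ell^{-u}],\qquad
\calE(y)=\max_{0\le u\le1}\{-m\Lambda(u)-uy\},\qquad \calE=\calE(h).
\end{equation}
Let $L=d\calP/d\calQ$. Let $L_{\le D}$ be its Taylor polynomial of order $D$ in $\rho$, with the marginals held fixed; see \eqref{eq:fourier}. In particular $L_{\le1}=1+\rho XY$, where $X$ and $Y$ are the total edge weights of $A$ and $B$, standardized to mean $0$ and variance $1$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $\calQ$, and $\epsilon>0$ is an arbitrary constant.

\begin{theorem}[Gaussian Wigner model]\label{thm:gw}
\textup{(a)} If $\rho^2\le(4-\epsilon)\frac{\log n}{n}$, then for every fixed $D\ge1$,
\begin{equation}\label{eq:expansion}
\|L-L_{\le D}\|_1=O(\rho^{D+1}).
\end{equation}
In particular, $\TV(\calP,\calQ)=\rho/\pi+O(\rho^2)$.

\textup{(b)} If $\rho^2\ge(4+\epsilon)\frac{\log n}{n}$, let $u\in(0,1)$ solve $\frac{u\rho^2}{1-u^2\rho^2}=I-\frac hm$, where $I=-\frac12\log(1-\rho^2)$. Then
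\begin{equation}\label{eq:exact}
\calR=\frac{1+o(1)}{u(1-u)\sqrt{2\pi V}}\,(n!)^u\left(\frac{(1-\rho^2)^u}{1-u^2\rho^2}\right)^{m/2},
\qquad V=\frac{m\rho^2(1+u^2\rho^2)}{(1-u^2\rho^2)^2}.
\end{equation}
\end{theorem}

For example, if $\rho^2=4x\frac{\log n}n$ with a fixed $x>1$, then $-\log\calR=(1+o(1))\frac{(x-1)^2}{4x}\,n\log n$.

For a graph $H$, let $e_H(S)$ be the number of edges inside $S$, and let $\dens(H)=\max_{S\ne\emptyset}e_H(S)/|S|$. For fixed $\lambda>0$, the quantity $\dens(\calG(n,\lambda/n))$ converges in probability to a constant $\theta(\lambda)$ \cite{AS16}. The function $\theta$ is continuous, equals $1$ on $(0,1]$, and increases strictly to infinity on $[1,\infty)$ \cite[Section 2.1]{DD23}. Let $\lambda_*\ge1$ solve $\theta(\lambda_*)=1/\alpha$.

\begin{theorem}[\ER{} graphs, below the threshold]\label{thm:below}
Assume that $mI\le(1-\epsilon)n\log n$ in the dense regime, or that $nps^2\le\lambda_*-\epsilon$ in the sparse regime. Then \eqref{eq:expansion} holds with $D=1$, and
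\[
\TV(\calP,\calQ)=(1+o(1))\frac\rho\pi+O(\rho^2).
\]
If $\rho=n^{-\Omega(1)}$, which is automatic except in the sparse regime with $\alpha=1$, then \eqref{eq:expansion} holds for every fixed $D$.
\end{theorem}

When $s\to0$ we have $I=(1+o(1))ps^2(\log\frac1p-1+p)$, so $mI=n\log n$ is the dense threshold of \cite{WXY23}.

The sparse exponents involve two functions. The first is defined for $t\ge1$ by
\begin{equation}\label{eq:J}
J_t(\lambda)=-\lim_{n\to\infty}\frac1n\log\Prob\{\dens(\calG(n,\lambda/n))\le t\}.
\end{equation}
We prove that this limit exists and is given by the variational formula \eqref{eq:variational}. For the second, let $\phi(x)=x\log x-x+1$, and let $s_0\approx0.715$ be the positive root of $s=2(1-s)\log\frac1{1-s}$. Put
\[
y_s=\frac{s}{2\log\frac1{1-s}}\quad(y_1=0),\qquad
\kappa(s)=\begin{cases}1,& s\le s_0,\\ 2\phi(y_s)/s,& s>s_0.\end{cases}
\]

\begin{theorem}[\ER{} graphs, above the threshold]\label{thm:above}\leavevmode
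\begin{itemize}
\item[\textup{(a)}] (Dense regime). If $mI\ge(1+\epsilon)n\log n$, then $-\log\calR=(1+o(1))\calE$, and $\calE=\omega(n)$.
\item[\textup{(b)}] (Sparse regime, $nps^2\to\infty$). We have $-\log\calR=(1+o(1))\kappa(s)\,mps^2$.
\item[\textup{(c)}] (Sparse regime, $nps^2\to\lambda\in(\lambda_*,\infty)$). We have $J_{1/\alpha}(\lambda)>0$. If $s\le1/2$, which holds eventually whenever $np\to\infty$, then
\[
-\log\calR=(1+o(1))\,nJ_{1/\alpha}(\lambda).
\]
For $\alpha=1$ the constant is $J_1(\lambda)=\frac\lambda2-\log\lambda-\frac1{2\lambda}$. If $s>1/2$, then
\[
J_1(\lambda)-o(1)\le-\tfrac1n\log\calR\le 2sJ_1(\lambda)+o(1).
\]
\end{itemize}
\end{theorem}

\begin{remark}[What is not determined]
We do not treat parameters within a factor $1+o(1)$ of a threshold. For graphs of bounded degree with constant $s$, Theorem~\ref{thm:below} is informative only when $s$ is small, and Theorem~\ref{thm:above}(c) leaves a factor $2s$ when $s>1/2$.
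\end{remark}

\subsection{Test statistics and proof techniques}

The case $D=1$ of \eqref{eq:expansion} gives $\TV=\frac12\|L-1\|_1=\frac\rho2(\E|X|)^2+O(\rho^2)$. We have $\E|X|=\sqrt{2/\pi}$ for Gaussian weights, and $\E|X|\to\sqrt{2/\pi}$ for \ER{} graphs. This yields the stated formulas for $\TV$, so only \eqref{eq:expansion} needs proof. The same computation shows that the test rejecting when $XY>0$ has error $\calR+O(\rho^2)$. Thus, when $\rho\to0$, comparing edge counts is optimal to first order all the way up to the threshold.

To prove \eqref{eq:expansion}, we increase $\rho$ slightly and bound a truncated second moment there. The bound may be as weak as $\exp(n^{1/2+o(1)})$. We then return to the original $\rho$ by adding noise. The noise removes the components of high degree, and those of low degree can be computed explicitly.

Above the threshold, the rates of Theorems~\ref{thm:gw}(b) and \ref{thm:above}(a) are attained by comparing the generalized likelihood ratio with $n!$. For Theorem~\ref{thm:above}(c) we scan for a dense common subgraph. The main task is to show that no test does better. We identify the rare event on which the test fails under $\calP$, and prove that $L$ is not too large on this event. In the dense regime the event is an exponential tilt of the edge law. In the sparse regime it is the absence of a dense subgraph among the shared edges.

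\subsection{Connection to the literature}

\paragraph{Detection thresholds.}
Theorems 1 and 2 of \cite{WXY23} give the sharp thresholds for Gaussian weights and for dense graphs with $p$ bounded away from $1$. They give the sparse threshold up to a constant factor. Ding and Du \cite{DD23} identified the sparse constant $\lambda_*$. Feng \cite{Fen25} settled strong detection at bounded degree, where tree counting \cite{MWXY24} provides a second route to detection. There are extensions to general weights \cite{OPH24}, several graphs \cite{AH25} and sampled subgraphs \cite{HY26}. These results decide whether $\TV$ tends to $0$ or $1$. We are not aware of earlier sharp rates for Problem~1 on either side of the threshold. Table~\ref{tab} compares the statements. For the related problem with databases, see \cite{Tam22} for upper bounds on the error probabilities.

\begin{table}[ht]
\centering
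\begin{tabular}{l|c|c|c}
\hline
Model & Threshold & $\TV$ below & $\calR$ above\\ \hline
Gaussian & \cite{WXY23} & $\rho/\pi+O(\rho^2)$ & formula \eqref{eq:exact}\\
Dense & \cite{WXY23} & $(1+o(1))\rho/\pi$ & $\exp\{-(1+o(1))\calE\}$\\
Sparse, $s\to0$, $nps^2\to\lambda$ & \cite{DD23} & $(1+o(1))\rho/\pi$ & $\exp\{-(1+o(1))nJ_{1/\alpha}(\lambda)\}$\\ \hline
\end{tabular}
\caption{The cited theorems give $o(1)$ for each entry in the last two columns.}\label{tab}
\end{table}

\paragraph{Ideas taken from earlier work.}
The decomposition into edge orbits, the truncation on induced subgraphs, and the separation of complete from incomplete orbits are from \cite{WXY23}. The use of subgraph density, both as a test and as a truncation, is from \cite{DD23}. The reduction of the orbit sum to a count of unlabeled graphs, Lemma~\ref{lmm:count}(i), follows Feng's argument for forests \cite{Fen25}. The expansion \eqref{eq:fourier} is the one used in \cite{MWXY24,DDL23}. Noise is used in \cite{HKK26} to pass from low-degree bounds to total variation in other settings.

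The bound \eqref{eq:glrt} is analogous to the dependence testing bound of channel coding \cite{PPV10}, and we evaluate it by the method of Bahadur and Rao \cite{BR60}. Relative entropy was applied to measures conditioned on a decreasing event in \cite{KS23}. The existence of the limit \eqref{eq:J} rests on \cite{AS16,BC15}, and the value of $J_1$ on \cite{BCS07}.

\subsection{Notation and paper organization}

Write $\calP_0=P^{\otimes m}$ for the planted law with $\sigma=\id$. Put $L_\sigma=\prod_e\ell(A_e,B_{\sigma e})$, so that $L=\frac1{n!}\sum_\sigma L_\sigma$. Since $L$ is invariant under relabeling,
\begin{equation}\label{eq:risk}
\calR=\E_\calQ[1\wedge L]=\E_{\calP_0}[1\wedge L^{-1}].
\end{equation}
The tilted edge law $\nu_u$ is defined by $d\nu_u/dP=\ell^{-u}e^{-\Lambda(u)}$. For an edge law $\nu$, the symbol $\E_\nu$ also denotes expectation under $\nu^{\otimes m}$. For graphs, $A\wedge B$ is the intersection, $e(H)$ is the number of edges, and
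\[
\Phi_t(H)=\max_{S\subset[n]}\{e_H(S)-t|S|\}\ge0 .
\]
We always take $n$ large, and pass to subsequences when a proof splits into cases.

Section~\ref{sec:first} bounds $\calR$ from above. Section~\ref{sec:tools} develops the general tools, which are applied to the Gaussian and dense models in Section~\ref{sec:dense} and to sparse graphs in Section~\ref{sec:sparse}. Appendix~\ref{app} contains the results on subgraph density.

\section{First Moment Method for the Error Probability}\label{sec:first}

\subsection{Theorems \ref{thm:gw}(b) and \ref{thm:above}(a): positive part}

Reject the null when $\max_\sigma L_\sigma\ge n!$, and let $T=\log L_\id-h$. The type I error is at most $n!\,\calQ(T\ge0)=\E_{\calP_0}[e^{-T}\one\{T\ge0\}]$. The type II error is at most $\calP_0(T<0)$. Since $1\wedge e^{-T}\le e^{-uT}$ for $u\in[0,1]$,
\begin{equation}\label{eq:glrt}
\calR\le\E_{\calP_0}[1\wedge e^{-T}]\le e^{-\calE}.
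\end{equation}
For Gaussian weights the middle term is evaluated in Section~\ref{sec:gauss}.

\subsection{Theorem \ref{thm:above}(b): positive part}

Fix a small $\delta>0$, and reject when $e(A\wedge B^\sigma)\ge\delta mqs$ for some $\sigma$. By the Chernoff bound, the type I error is at most $n!(ep/\delta)^{\delta mqs}$. This is $e^{-\omega(mqs)}$, because $mqs=\omega(n)$ and $p=n^{-\Omega(1)}$. The type II error is at most $e^{-mqs\phi(\delta)}$. Letting $\delta\to0$ handles $s\le s_0$.

For $s>s_0$ put $y=y_s$, so that $1-s\le y\le1/2$. Now reject also when $e(A)+e(B)\le2mq(y+\delta)$. This adds at most $e^{-2mq\phi(y+\delta)}$ to the type I error. Under $\calP_0$, let $N_1$ and $N_2$ count the pairs that are edges of exactly one graph and of both graphs. A type II error requires $N_2<\delta mqs$ and $N_1>2mqy$, which is impossible if $s=1$. If $s<1$, we use
\[
\E[a^{N_2}b^{N_1}]\le\exp\{mqs(a-1)+2mq(1-s)(b-1)\}
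\]
with $a=\delta$ and $b=y/(1-s)$. It bounds the type II error by $\exp\{-mq[s\phi(\delta)+2(1-s)\phi(\frac y{1-s})]\}$. For every $y\ge0$,
\begin{equation}\label{eq:identity}
s+2(1-s)\phi\Big(\frac y{1-s}\Big)-2\phi(y)=2y\log\frac1{1-s}-s,
\end{equation}
and the right side vanishes at $y_s$. Letting $\delta\to0$ gives $-\log\calR\ge(1-o(1))2mq\phi(y_s)$, as required.

\subsection{Theorem \ref{thm:above}(c): positive part}\label{sec:scan}

The following proposition is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:J}
Fix $t\ge1$ and $\lambda>0$. The limit \eqref{eq:J} exists. It is positive if $\theta(\lambda)>t$, and $J_1(\lambda)=\frac\lambda2-\log\lambda-\frac1{2\lambda}$ for $\lambda>1$. Moreover, let $H\sim\calG(n,\lambda_n/n)$ with $\lambda_n\to\lambda$. For every $\epsilon>0$, all sufficiently small $\delta>0$, and large $n$,
\[
e^{-(J_t(\lambda)+\epsilon)n}\le\Prob\{\dens(H)\le t-\delta\}\le\Prob\{\Phi_t(H)\le\delta n\}\le e^{-(J_t(\lambda)-\epsilon)n}.
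\]
\end{proposition}

Take $t=1/\alpha$, and reject when $\Phi_t(A\wedge B^\sigma)>\delta n$ for some $\sigma$. Under $\calP_0$ we have $A\wedge B\sim\calG(n,ps^2)$, so the type II error is at most $e^{-(J_t(\lambda)-\epsilon)n}$. For the type I error, take a union bound over $S$ and over the restriction of $\sigma$ to $S$. Since $mq^2=O(np)$, this gives
\[
\sum_{S\subset[n]}n^{|S|}\Big(\frac{emq^2}{\delta n}\Big)^{t|S|+\delta n}\le n^{-\alpha\delta n+o(n)} .
\]
Hence $-\log\calR\ge nJ_t(\lambda)-o(n)$, for every $s$.

\section{Second Moment Calculation and Smoothing}\label{sec:tools}

\subsection{Expansion of the likelihood ratio}

Let $\chi_0=1,\chi_1,\dots$ be the orthonormal polynomials of the edge marginal. They are the normalized Hermite polynomials in the Gaussian case, and there are only two in the Bernoulli case. In both cases $\ell(a,b)=\sum_j\rho^j\chi_j(a)\chi_j(b)$.

For a multigraph $\Gamma$ on $[n]$, simple in the Bernoulli case, put $\chi_\Gamma(A)=\prod_e\chi_{\Gamma_e}(A_e)$. For its isomorphism class $[\Gamma]$, put $f_{[\Gamma]}=|[\Gamma]|^{-1/2}\sum_{\Gamma'\in[\Gamma]}\chi_{\Gamma'}$. Averaging $L_\sigma$ over $\sigma$ gives the orthogonal expansion
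\begin{equation}\label{eq:fourier}
L=\sum_{[\Gamma]}\rho^{e(\Gamma)}f_{[\Gamma]}(A)f_{[\Gamma]}(B).
\end{equation}
The function $L_{\le D}$ is the part with $e(\Gamma)\le D$.

A class with $d\ge1$ edges has a representative on the first $v=n\wedge2d$ nodes. So the number of such classes is at most $\binom{vd+d}{d}\le(9(n\wedge d))^d$. Consequently, for fixed $D$ and $D<N\le\infty$,
\begin{equation}\label{eq:low}
\rho^2(n\wedge N)\le\frac1{18}\quad\Longrightarrow\quad
\|L_{\le N}-L_{\le D}\|_2^2\le\sum_{d>D}(9\rho^2d)^{D+1}2^{-(d-D-1)}=O(\rho^{2D+2}).
\end{equation}

\subsection{From a truncated second moment to an expansion}

For an event $G$, define the truncated likelihood ratio $U=\frac1{n!}\sum_\sigma L_\sigma\one_G(A,B^\sigma)$. It satisfies
\begin{equation}\label{eq:U}
0\le U\le L,\qquad \E_\calQ[L-U]=\calP_0(G^c),\qquad \|U\|_2^2\le\E_\calQ[UL]=\E_{\calP_0}[L\one_G].
\end{equation}

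\begin{lemma}[Smoothing]\label{lmm:smooth}
Fix $r>1$ and $c>0$, put $N=\lceil n^c\rceil$, and suppose $N\rho^2\to0$. Let $L'$ and $\calP_0'$ refer to the model with the same marginals and correlation $r\rho$. Suppose that some event $G$ satisfies
\[
\E_{\calP_0'}[L'\one_G]\le e^{o(N)},\qquad \calP_0'(G^c)\le e^{-\omega(N\log n)} .
\]
Then \eqref{eq:expansion} holds for every fixed $D$.
\end{lemma}

\begin{proof}
If $\rho^2\le1/(18n)$, apply \eqref{eq:low} with $\infty$ in place of $N$. Otherwise, by \eqref{eq:low}, it suffices to show that $\|L-L_{\le N}\|_1=n^{-\omega(1)}$.

Write $L'=U+R$, where $U$ is the truncation of $L'$ on $G$, and let $\delta=\E_\calQ R=\calP_0'(G^c)$. Let $\mathsf T$ be the noise operator acting on $B$, given by $\mathsf T\chi_\Gamma=r^{-e(\Gamma)}\chi_\Gamma$. It is a Markov operator preserving $\calQ$, so it contracts $\|\cdot\|_1$. Let $\Pi$ be the projection onto functions of degree at most $N$ in $B$. By \eqref{eq:fourier},
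\[
L-L_{\le N}=\mathsf T(1-\Pi)U+\mathsf T(1-\Pi)R .
\]
The first term has $\|\cdot\|_2$ norm at most $r^{-N}\|U\|_2=e^{-\Omega(N)}$. For the second, $B$ has the same marginal under both hypotheses, so $\E_\calQ[R\chi_\Gamma(B)^2]\le\E_\calQ[L'\chi_\Gamma(B)^2]=1$. By the Cauchy--Schwarz inequality,
\[
\|\Pi R\|_1\le\sum_{e(\Gamma)\le N}\|\chi_\Gamma\|_1\,\E_\calQ\big[R\,|\chi_\Gamma(B)|\big]\le(m+1)^N\sqrt\delta .
\]
So the second term has $\|\cdot\|_1$ norm at most $\delta+(m+1)^N\sqrt\delta=n^{-\omega(1)}$.
\end{proof}

\subsection{Change of measure}

For probability measures $\mu,\mu'$ and an event $G$, the data processing inequality gives
\begin{equation}\label{eq:change}
\mu(G)\log\frac1{\mu'(G)}\le\KL(\mu\|\mu')+\log2 .
\end{equation}
We also compare with the labeled problem.

\begin{lemma}\label{lmm:labeled}
For \ER{} graphs, uniformly over laws $\nu$ on $\{0,1\}^2$,
\[
-\log\calR\le m\max\{\KL(\nu\|P),\KL(\nu\|Q)\}+O(\log n).
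\]
In particular, $-\log\calR\le\calE(0)+O(\log n)$.
\end{lemma}

\begin{proof}
Round the three masses of $\nu$ other than $\nu(0,0)$ down to multiples of $1/m$, and add the difference to $\nu(0,0)$. Since $P(0,0),Q(0,0)\ge1/4$, each divergence increases by at most $O(\log m/m)$. Let $\mathcal T$ be the set of pairs $(A,B)$ whose empirical edge law is the rounded $\nu$. Both $\calP_0$ and $\calQ$ are constant on $\mathcal T$, so
\[
\calR\ge1-\TV(\calP_0,\calQ)\ge\calP_0(\mathcal T)\wedge\calQ(\mathcal T).
\]
The first claim follows from the standard bound $\calP_0(\mathcal T)\ge(m+1)^{-4}e^{-m\KL(\nu\|P)}$ and its analogue for $\calQ$. The second follows by the minimax theorem, since $\min_{\nu\ll P}\{(1-u)\KL(\nu\|P)+u\KL(\nu\|Q)\}=-\Lambda(u)$.
\end{proof}

\section{Conditional Second Moment Method: Dense regime}\label{sec:dense}

\subsection{A truncated moment under tilted laws}

For Gaussian weights, put $\xi_\pm=(a\pm b)/\sqrt2$. Under $P$ these are independent with variances $1\pm\rho$, and
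\begin{equation}\label{eq:gauss}
\log\ell=I+\frac\rho2\Big(\frac{\xi_+^2}{1+\rho}-\frac{\xi_-^2}{1-\rho}\Big),\qquad
\Lambda(u)=-uI-\frac12\log(1-u^2\rho^2)\quad(|u|\le1).
\end{equation}
For \ER{} graphs we use the following estimates, in which $\tau=\log(e/p)$.

\begin{lemma}\label{lmm:edge}
\textup{(i)} $I\ge c\,\tau p\rho^2$ for a universal $c>0$.

\textup{(ii)} $-\Lambda(u)\ge u(1-u)p^uI$ for $0<u<1$.

\textup{(iii)} If $\rho\le1/2$, then $|\log\ell|\le\tau$, and $|\Lambda(u)|\le5p\rho^2$ for $0\le u\le2$.
\end{lemma}

\begin{proof}
We have $\ell(1,1)=\frac1p=1+\rho\frac{1-q}q$, $\ell(1,0)=\ell(0,1)=1-\rho$, and $\ell(0,0)=1+\rho\frac q{1-q}\le\frac1p$.

For (i), use $I=\E_Q\phi(\ell)\ge q^2\phi(1/p)$ and the bound $\phi(x)\ge c'(x-1)^2\log(ex)/x$ for $x\ge1$.

For (ii), let $f(x)=1+(1-u)(x-1)-x^{1-u}$. Both $f$ and $\phi$ vanish at $1$ together with their derivatives, and $f''\ge u(1-u)p^u\phi''$ on $(0,1/p]$. Thus $-\Lambda(u)\ge1-e^{\Lambda(u)}=\E_Qf(\ell)\ge u(1-u)p^uI$.

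In (iii) the first claim is immediate. Also $e^{\Lambda(2)}-1=\E_Q[(\ell-1)^2/\ell]\le p\rho^2+4q\rho^2$. Since $\Lambda$ is convex and vanishes at $0$ and $1$, we have $|\Lambda|\le\Lambda(2)$ on $[0,2]$.
\end{proof}

The next bound is used on both sides of the threshold.

\begin{proposition}\label{prop:dense}
Fix $\delta\in(0,1)$. Consider either the Gaussian model with $\nu=P$, or dense \ER{} graphs with $mp\rho^2=O(h)$ and $\nu=\nu_u$ for some $u=u_n\in[0,1]$. If $m\E_\nu\log\ell\le(1-\delta)h$, then there is an event $G$ with
\[
\nu^{\otimes m}(G^c)\le\exp(-n^{0.9}),\qquad \E_\nu[L\one_G]\le\exp(n^{1/2+o(1)}).
\]
\end{proposition}

\begin{proof}
In both cases $\rho^2\le n^{-1+o(1)}$.

\emph{Step 1: one edge.} We claim that for some $M$ with $3\le M=n^{o(1)}$,
\begin{equation}\label{eq:mgf}
\log\E_\nu\ell^v\le(1-\delta)\frac hm\,vM^v,\qquad0\le v\le1 .
\end{equation}
For Gaussian weights, \eqref{eq:gauss} gives $\Lambda(-v)\le v(1+v)I$, so $M=3$ works.

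For \ER{} graphs, note that $z^2=O(\tau(z-1+e^{-z}))$ for $|z|\le\tau$. Lemma~\ref{lmm:edge}(iii) gives $\E_\nu\ell^{-1}=e^{\Lambda(u+1)-\Lambda(u)}\le1+O(h/m)$. Hence $\E_\nu\log^2\ell=O(\tau h/m)$. By Taylor's formula, for a constant $C\ge1$,
\[
\log\E_\nu\ell^v\le v\E_\nu\log\ell+v^2e^{v\tau}\E_\nu\log^2\ell\le(1-\delta)\frac hm\,v(1+Cv\tau e^{v\tau}).
\]
So \eqref{eq:mgf} holds with $M=e^{(C+1)\tau}$.

\emph{Step 2: the event.} Let $G$ be the event that $\prod_{e\subset S}\ell(A_e,B_e)\le|S|!$ whenever $|S|\ge n^{0.9}$. Let $w_k$ be the probability that this fails for some set of size $k=\beta n$. We have $\binom nk\le(e/\beta)^k$, $k!\ge(k/e)^k$ and $\binom k2h/m\le\beta k\log n$. Markov's inequality and \eqref{eq:mgf} give
\[
\frac1k\log w_k\le2\log\frac e\beta-v\big[1-(1-\delta)\beta M^v\big]\log n .
\]
Choose $v\in(0,1]$ by $M^v=M\wedge\frac{1+\delta}{\sqrt\beta}$. The bracket is then at least $1-(1-\delta^2)\sqrt\beta$.
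\begin{itemize}
\item If $v<1$, the bracket is at least $\delta^2$. Also $v\log n=\omega(\log\frac e\beta)$ uniformly in $\beta$, because $\log M=o(\log n)$.
\item If $v=1$, then $\sqrt\beta\le2/3$ and the bracket is at least $1/3$. Also $2\log\frac e\beta\le2+0.2\log n$.
\end{itemize}
In either case $w_k\le e^{-2k}$. Summing over $k\ge n^{0.9}$ proves the first bound.

\emph{Step 3: edge orbits.} Fix $\sigma$. For each orbit $O$ of its action on pairs, put $L_O=\prod_{e\in O}\ell(A_e,B_{\sigma e})$. These factors of $L_\sigma$ are independent under $\nu^{\otimes m}$. We claim that
\begin{equation}\label{eq:orbit}
\E_\nu L_O\le e^{2\rho^2}\ \text{ if }|O|=1,\qquad \E_\nu L_O\le e^{|O|\rho^3}\ \text{ if }|O|\ge2 .
\end{equation}
For Gaussian weights this follows from $\E_{\calP_0}L_O=(1-\rho^{2|O|})^{-1}$ \cite[Proposition 1]{WXY23}.

For \ER{} graphs, expanding $\ell$ gives $\E_\nu L_O=\tr W^{|O|}$. Here $W$ is the symmetric matrix with entries $W_{ij}=\rho^{(i+j)/2}\E_\nu[\chi_i(a)\chi_j(b)]$ for $i,j\in\{0,1\}$. By Parseval's identity,
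\[
\sum_{(i,j)\ne(0,0)}\big(\E_\nu[\chi_i(a)\chi_j(b)]\big)^2=e^{-2\Lambda(u)}\mathrm{Var}_Q(\ell^{1-u})\le e^{-2\Lambda(u)}\E_Q(\ell-1)^2\le2\rho^2 .
\]
Thus $\tr W\le1+2\rho^2$, and $\tr W^j\le\|W\|_F^j\le(1+2\rho^3)^{j/2}$ for $j\ge2$. This proves \eqref{eq:orbit}.

Let $F$ be the set of fixed points of $\sigma$, and let $k=|F|$. At most $n/2$ orbits of length one are not inside $F$. So the orbits not inside $F$ contribute a factor of at most $\exp(n\rho^2+m\rho^3)$ to the expectation. If $k\ge n^{0.9}$, the product over the pairs inside $F$ is at most $k!$ on $G$. Otherwise its expectation is at most $e^{\rho^2k^2}\le e^k$. A uniform permutation has exactly $k$ fixed points with probability at most $1/k!$. Therefore
\[
\E_\nu[L\one_G]\le(n+e^e)\exp(n\rho^2+m\rho^3)\le\exp(n^{1/2+o(1)}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:gw}(a) and the dense case of Theorem \ref{thm:below}}

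In both cases $mI\le(1-\Omega(1))h$. For \ER{} graphs, Lemma~\ref{lmm:edge}(i) then gives $mp\rho^2=O(h)$. So $\rho^2\le n^{-1+o(1)}$ in both models.

Replace $\rho$ by $r\rho$ for a constant $r>1$, keeping the marginals. This multiplies $I$ by at most $r^2+o(1)$. For Gaussian weights this is clear. For \ER{} graphs it follows from $I=\E_Q\phi(\ell)$ and
\[
\phi(1+rx)\le\frac{r^2}{1-r\rho}\,\phi(1+x)\qquad(x\ge-\rho),
\]
which is seen by comparing second derivatives. The new value of $p$ lies in $[p/r,p]$. Hence, for $r$ close to $1$, Proposition~\ref{prop:dense} applies to the new model with no tilt. Lemma~\ref{lmm:smooth} with $c=0.6$ gives \eqref{eq:expansion}.\qed

\subsection{Proof of Theorem \ref{thm:above}(a)}

Take $u=c/\tau$ in \eqref{eq:E}, where $c>0$ is small in terms of $\epsilon$. By Lemma~\ref{lmm:edge}(ii),
\[
\calE\ge\frac{cmI}\tau\Big((1-c)e^{-c}-\frac1{1+\epsilon}\Big)=\Omega(mI/\tau).
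\]
Thus $\calE=\omega(n)$, and $\calE=\Omega(mp\rho^2)$ by Lemma~\ref{lmm:edge}(i). In view of \eqref{eq:glrt}, it remains to bound $\calR$ from below.

\textbf{Case 1:} $\calE=\omega(h)$. Since $\calE(0)\le\calE+h$, the claim follows from Lemma~\ref{lmm:labeled}.

\textbf{Case 2:} $\calE=O(h)$. Then $mp\rho^2=O(h)$ and $\rho\to0$. Lemma~\ref{lmm:edge}(iii) gives $\calE(0)=O(\calE)$. Fix $\delta\in(0,1)$. The mean $\E_{\nu_u}\log\ell$ equals $I$ at $u=0$ and is negative at $u=1$. So we may choose $u$ with $m\E_{\nu_u}\log\ell=(1-\delta)h$. By convexity of $\calE(\cdot)$,
\[
m\KL(\nu_u\|P)=-m\Lambda(u)-u(1-\delta)h\le\calE((1-\delta)h)\le(1+O(\delta))\calE .
\]
By Proposition~\ref{prop:dense} and Markov's inequality, the event $\{L\le e^n\}$ has probability $1-o(1)$ under $\nu_u^{\otimes m}$. By \eqref{eq:risk} and \eqref{eq:change},
\[
\calR\ge e^{-n}\calP_0(L\le e^n)\ge\exp\{-(1+O(\delta)+o(1))\calE\}.
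\]
Letting $\delta\to0$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:gw}(b)}\label{sec:gauss}

We show that the first inequality in \eqref{eq:glrt} is tight up to a factor $1+o(1)$. Put $z=mI/h$, so that $z\ge1+\epsilon/4$. The function $u\rho^2/(1-u^2\rho^2)$ increases on $[0,1]$ from $0$ to $\rho^2/(1-\rho^2)\ge2I$. Hence the number $u$ in the theorem exists. By \eqref{eq:gauss} it is the maximizer defining $\calE$, and the right side of \eqref{eq:exact} is $(1+o(1))e^{-\calE}/(u(1-u)\sqrt{2\pi V})$.

Let $\nu=\nu_u$, $w(T)=e^{uT}(1\wedge e^{-T})\le1$, and $\Xi=\sum_{\sigma\ne\id}L_\sigma/L_\id$. Then $L=e^T(1+\Xi)$ and $d\calP_0/d\nu^{\otimes m}=e^{uT-\calE}$. So \eqref{eq:risk} and \eqref{eq:glrt} give
\begin{equation}\label{eq:sandwich}
\E_\nu\Big[\frac{w(T)}{1+\Xi}\Big]\le e^{\calE}\calR\le\E_\nu[w(T)].
\end{equation}

\emph{Step 1: the tilted law is still above the threshold.} Under $\nu$, the variables $\xi_\pm$ are independent centered normals with variances $v_\pm=(1\pm\rho)/(1\pm u\rho)$. The two weights therefore have equal variances and correlation
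\[
\rho'=\frac{\rho(1-u)}{1-u\rho^2}\le\rho .
\]
We have $1-u>(1-\rho^2)/4$. Otherwise $u\ge3/4$ and $1-u^2\rho^2\le\frac32(1-\rho^2)$, which would give $I-h/m\ge\frac{\rho^2}{2(1-\rho^2)}\ge I$. It follows that $\rho'\ge\rho/5$ and $1-u^2\rho^2\le6(1-u)$.

If $\rho\to0$, then $u=\frac12(1-1/z)+o(1)$, and so
\[
\rho'^2=(1+o(1))\frac{(1+z)^2}{4z}\cdot\frac{4\log n}n .
\]
Thus in all cases there is a constant $\epsilon'>0$ with $\rho'^2\ge(4+3\epsilon')\frac{\log n}n$.

\emph{Step 2: a local limit theorem.} Under $\nu^{\otimes m}$, the variable $T$ has mean zero. It is a sum of $m$ independent copies of $c_+(g_+^2-1)-c_-(g_-^2-1)$, where $c_\pm=\frac\rho{2(1\pm u\rho)}$ and $g_\pm$ are independent standard normals. Its variance is $2m(c_+^2+c_-^2)=V$.

The characteristic function of $T/\sqrt V$ at $x$ tends to $e^{-x^2/2}$, and its modulus is at most $(1+x^2/m)^{-m/4}\le(1+x^2/4)^{-1}$. So the density of $T/\sqrt V$ converges uniformly to the standard normal density. Moreover,
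\[
u\sqrt V\ge\frac{\sqrt m\,(I-h/m)}\rho=\Omega(\rho\sqrt m),\qquad(1-u)\sqrt V\ge\frac{\rho\sqrt m}6,
\]
and both tend to infinity. Since $\int w=1/(u(1-u))$ and $(1-u)\sqrt V\le n$, we obtain
\begin{equation}\label{eq:llt}
\E_\nu[w(T)]=\frac{1+o(1)}{u(1-u)\sqrt{2\pi V}}=\Omega(1/n).
\end{equation}

\emph{Step 3: decoupling $\Xi$ from $T$.} The weight $w(T)$ lives on a rare event, so it is not enough to know that $\Xi\to0$ in probability. View $A$ and $B$ as vectors in $\mathbb R^m$. Let $(f,f')$ be their Gram--Schmidt frame, and let $\Delta$ be the square root of their Gram determinant. By rotation invariance, the frame is uniformly distributed and independent of the Gram matrix. The Gram matrix determines $T$. Put
\[
a_\sigma=\langle f,f-f^\sigma\rangle\ge0,\qquad b_\sigma=\langle f,f'-f'^\sigma\rangle,\qquad x=\frac{\langle A,B\rangle}\Delta,\qquad y=\frac{\rho\Delta}{1-\rho^2}.
\]
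Since $L_\sigma/L_\id=\exp\{-\frac\rho{1-\rho^2}\langle A,B-B^\sigma\rangle\}$, we have
\[
\Xi=\Xi(x,y):=\sum_{\sigma\ne\id}\exp\{-y(xa_\sigma+b_\sigma)\}.
\]
If $y_0>0$ and $\Xi(x_0,y_0)<1$, then every $x_0a_\sigma+b_\sigma$ is positive. In that case
\begin{equation}\label{eq:mono}
\Xi(x,y)\le\Xi(x_0,y_0)\qquad\text{for all }x\ge x_0,\ y\ge y_0 .
\end{equation}

Write $A=cg$ and $B=c(\rho'g+\sqrt{1-\rho'^2}\,g')$, where $g,g'$ are independent standard normal vectors and $c^4(1-\rho'^2)=v_+v_-\ge1-\rho^2$. With probability $1-n^{-\omega(1)}$, the Gram matrix of $(g,g')$ is entrywise within $n^{1.1}$ of $m$ times the identity. On this event,
\begin{equation}\label{eq:xy}
x=(1+o(1))\frac{\rho'}{\sqrt{1-\rho'^2}},\qquad y=(1+o(1))\frac{m\rho\sqrt{v_+v_-}}{1-\rho^2}\ge(1-o(1))m\rho' .
\end{equation}

Let $\rho_j^2=(4+j\epsilon')\frac{\log n}n$ for $j=1,2$. We use the exact recovery theorem of \cite{Gan22,WXY22}: in the Gaussian model with correlation $\rho_1$, the maximum likelihood estimator equals the hidden permutation with probability $1-o(1)$. So the largest posterior mass tends to $1$ in probability. The posterior mass of the true permutation is $1/(1+\Xi)$, and its expectation equals the expected sum of the squared posterior masses. Hence $\Xi\to0$ in probability in that model.

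In that model, \eqref{eq:xy} with $u=0$ gives $x=(1+o(1))\rho_1$ and $y=(1+o(1))m\rho_1$. By \eqref{eq:mono}, $\Xi_*:=\Xi(\rho_2,m\rho_2)\to0$ in probability. As $\Xi_*$ is a function of the frame alone, it has the same law under $\nu^{\otimes m}$, where it is independent of $T$. Under $\nu^{\otimes m}$, Step 1 and \eqref{eq:xy} give $x\ge\rho_2$ and $y\ge m\rho_2$ with probability $1-n^{-\omega(1)}$. Using \eqref{eq:mono} once more,
\[
\E_\nu\Big[\frac{w(T)}{1+\Xi}\Big]\ge\E_\nu[w(T)]\,\E[(1-\Xi_*)_+]-n^{-\omega(1)} .
\]
Together with \eqref{eq:sandwich} and \eqref{eq:llt}, this proves \eqref{eq:exact}.\qed

\section{Conditional Second Moment Method: Sparse regime}\label{sec:sparse}

\subsection{Generating function of unlabeled graphs}

Let $\calF$ be a nonempty family of graphs on $[n]$ that is closed under relabeling and under deleting edges. Define
\begin{equation}\label{eq:Z}
Z(\calF)=\sum_{[\Gamma]\subset\calF}s^{2e(\Gamma)}=\frac1{n!}\sum_\sigma\sum_{\Gamma\in\calF:\,\sigma\Gamma=\Gamma}s^{2e(\Gamma)} .
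\end{equation}
The second equality is Burnside's lemma. A \emph{pseudoforest} is a graph with at most one cycle in each component.

\begin{lemma}\label{lmm:count}
\textup{(i)} $\E_{\calP_0}[L\one\{A\wedge B\in\calF\}]\le Z(\calF)$.

\textup{(ii)} Fix $t\ge1$ and $c>0$, and suppose $s^2n^{1-1/t}\le n^{-2c}$. If $e_\Gamma(S)\le t|S|$ for all $\Gamma\in\calF$ and all $|S|\ge n^c$, then $Z(\calF)=1+o(1)$.

\textup{(iii)} If $\calF$ is the family of pseudoforests and $s\le0.1$, then $Z(\calF)=1+s^2+O(s^4)$.
\end{lemma}

\begin{proof}
(i) Fix $\sigma$. The trace formula in the proof of Proposition~\ref{prop:dense}, with $\nu=P$, gives $\E_{\calP_0}L_O=1+\rho^{2|O|}$. The event $O\subset A\wedge B$ has probability $(ps^2)^{|O|}$, and $L_O=p^{-|O|}$ on it. So this event contributes $s^{2|O|}$ to the expectation. Its complement contributes at most $1$, because $\rho\le s$.

The union $\Gamma$ of the orbits contained in $A\wedge B$ is fixed by $\sigma$, and it lies in $\calF$ if $A\wedge B$ does. Sum over the possible values of $\Gamma$, use independence of the orbits, and apply \eqref{eq:Z}.

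(ii) Decomposing into components gives $Z(\calF)\le\prod_C(1-s^{2e(C)})^{-1}$. The product is over the unlabeled connected graphs $C$, with at least one edge, that occur as components. A connected graph with $v$ nodes and $d$ edges is a spanning tree together with $j=d-v+1$ further edges. So the number of unlabeled ones is at most
\begin{equation}\label{eq:connected}
4^v\,\frac{v^{2j}}{j!}\le4^ve^vv^j\le11^vv^{d-v+1}.
\end{equation}
If $v<n^c$, then $v^{d-v}\le n^{cd}$. If $v\ge n^c$, then $v\ge d/t$ and $v^{d-v}\le n^{d(1-1/t)}$. In both cases $v^{d-v}s^{2d}\le n^{-cd}$. Since $v\le d+1$,
\[
\sum_Cs^{2e(C)}\le\sum_{d\ge1}(d+1)^211^{d+1}n^{-cd}=o(1).
\]

(iii) Now $v\in\{d,d+1\}$. By \eqref{eq:connected}, the components other than a single edge contribute at most $\sum_{d\ge2}2(d+1)11^{d+1}s^{2d}=O(s^4)$ to $\sum_Cs^{2e(C)}$.
\end{proof}

\subsection{Proof of the sparse case of Theorem \ref{thm:below}}

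Here $p\to0$ and $s(1-p)\le\rho\le s$. Put $\lambda=\lambda_*-\epsilon/2$.

\textbf{Case 1:} $\rho=n^{-\Omega(1)}$. There is a constant $t>\theta(\lambda)$ with $s^2n^{1-1/t}=n^{-\Omega(1)}$. Indeed, if $\alpha<1$, then $s^2\le n^{\alpha-1+o(1)}$ and any $t\in(\theta(\lambda),1/\alpha)$ works. If $\alpha=1$, then $\theta(\lambda)=1$ and we take $t$ close to $1$.

Replace $\rho$ by $r\rho$, keeping $q$. This multiplies $s$, and hence $ps^2=qs$, by at most $r$. For $r>1$ close to $1$ and a small $c\in(0,1)$, the new model satisfies $nps^2\le\lambda$ and $s^2n^{1-1/t}\le n^{-2c}$.

Let $\calF$ consist of the graphs with $e_\Gamma(S)\le t|S|$ for all $|S|\ge n^c$, and let $G=\{A\wedge B\in\calF\}$. Lemma~\ref{lmm:count} gives $\E_{\calP_0'}[L'\one_G]\le1+o(1)$. By \eqref{eq:upper} in the appendix, $\calP_0'(G^c)=O(e^{-n^c})$. Now apply Lemma~\ref{lmm:smooth} with $c/2$ in place of $c$.

\textbf{Case 2:} $\rho=n^{-o(1)}$. Then $\alpha=1$ and $\lambda<1$. We may assume $s\le0.1$, since $\|L-L_{\le1}\|_1\le3$ always. Let $G$ be the event that $A\wedge B$ is a pseudoforest, and let $U$ be as in \eqref{eq:U}. A graph that is not a pseudoforest contains a path with two further edges, joining its endpoints to nodes of the path. Hence
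\[
\delta:=\calP_0(G^c)\le\sum_kn^kk^2(\lambda/n)^{k+1}=O(1/n).
\]
Since $\E_\calQ[LL_{\le1}]=\|L_{\le1}\|_2^2=1+\rho^2$,
\[
\|U-L_{\le1}\|_2^2=\|U\|_2^2-1-\rho^2+2\E_\calQ[(L-U)(1+\rho XY)].
\]
We have $\E_\calP[X^2Y^2]\le\E X^4=O(1)$, because $mq\to\infty$. So the last term is $O(\sqrt\delta)$ by Cauchy--Schwarz. By Lemma~\ref{lmm:count}(i) and (iii), the right side is at most
\[
s^2-\rho^2+O(s^4+n^{-1/2})=O(p+s^4+n^{-1/2})=O(\rho^4).
\]
Thus $\|L-L_{\le1}\|_1\le\delta+O(\rho^2)=O(\rho^2)$.\qed

\subsection{Proof of Theorem \ref{thm:above}(b)}

Let $y=1-s$ if $s\le s_0$, and $y=y_s$ otherwise. Take $\nu(1,1)=0$ and $\nu(1,0)=\nu(0,1)=yq$. Then
\[
\KL(\nu\|P)=qs+2q(1-s)\phi\Big(\frac y{1-s}\Big)+O(q^2),\qquad\KL(\nu\|Q)=2q\phi(y)+O(q^2),
\]
where the term with factor $1-s$ is absent if $s=1$. By \eqref{eq:identity}, both divergences are at most $\kappa(s)qs+O(q^2)$. Since $q^2=o(qs)$, Lemma~\ref{lmm:labeled} matches the bound of Section~\ref{sec:first}.\qed

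\subsection{Proof of Theorem \ref{thm:above}(c)}

Define $\gamma,q'\in[0,1)$ by $1-\gamma=(1-q)^2/P(0,0)$ and $(1-\gamma)(1-q')=1-q$. Then $\calP_0$ is the law of $(H\cup A',H\cup B')$, where $H\sim\calG(n,\gamma)$ and $A',B'\sim\calG(n,q')$ are independent. We have $\gamma\le qs$ and $n\gamma\to\lambda$.

Let $t=1/\alpha$ and $\calF=\{\Gamma:\dens(\Gamma)\le t-\delta\}$. Given $\epsilon>0$, Proposition~\ref{prop:J} shows that for small $\delta$,
\[
K:=-\log\Prob(H\in\calF)\le(J_t(\lambda)+\epsilon)n .
\]
Let $\mu$ be the law of $H$ given $H\in\calF$. Let $\widetilde\calP$ be the law of the randomly relabeled observations under the same conditioning, so that $\calP\ge e^{-K}\widetilde\calP$. Consider the rejection region $G$ of an optimal test. If $\widetilde\calP(G^c)\ge1/n$, then $\calR\ge e^{-K}/n$. Otherwise \eqref{eq:change} bounds $\calQ(G)$ from below. Hence
\begin{equation}\label{eq:reduce}
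-\log\calR\le(1+o(1))\max\{K,\KL(\widetilde\calP\|\calQ)\}+O(\log n).
\end{equation}
It suffices to prove that $\KL(\widetilde\calP\|\calQ)=o(n)$ if $\alpha<1$, and that $\KL(\widetilde\calP\|\calQ)\le2sK+O(\log n)$ if $\alpha=1$.

Order the pairs of nodes. Since $\calF$ is closed under deleting edges,
\begin{equation}\label{eq:harris}
x_e:=\mu(H_e=1\mid H_f,\ f<e)\le\gamma .
\end{equation}
In particular, any $j$ given edges are all present with $\mu$-probability at most $\gamma^j$.

\textbf{Case 1:} $\alpha<1$. Take $\delta<t-1$. Given $H_e$, the variable $A_e$ has a density $k_{H_e}$ with respect to $\mathrm{Bern}(q)$. Under $\mathrm{Bern}(q)$,
\[
\E k_1^2=\frac1q,\qquad\E k_0k_1=\frac{q'}q\le1,\qquad\E k_0^2=1+\frac{(q-q')^2}{q(1-q)}\le1+2\gamma s .
\]
Let $H,H'\sim\mu$ and a uniform $\sigma$ be independent. Then
\begin{equation}\label{eq:replica}
\Big\|\frac{d\widetilde\calP}{d\calQ}\Big\|_2^2\le e^{4m\gamma s}\,\E\prod_eq^{-H_eH'_e-H_{\sigma e}H'_e}.
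\end{equation}

Fix $\sigma$, and join each variable $H'_e$ by one \emph{link} to $H_e$ and by another to $H_{\sigma e}$. The links partition the $2m$ variables into cycles, with one cycle of length $2|O|$ for each orbit $O$. The product in \eqref{eq:replica} is at most
\[
\sum_Fq^{-|F|}\one\{\text{every endpoint of every link in $F$ equals }1\},
\]
where $F$ ranges over all sets of links. Each $F$ is a disjoint union of whole cycles and paths. The whole cycles correspond to a graph $\Gamma$ fixed by $\sigma$, and the indicator vanishes unless $\Gamma\in\calF$.

By \eqref{eq:harris}, the expectation of the term indexed by $F$ is at most a product of weights. The cycles have total weight $(\gamma/q)^{2e(\Gamma)}\le s^{2e(\Gamma)}$, and a path with $j$ links has weight $\gamma^{j+1}q^{-j}\le\gamma s^j$. Once the cycles are oriented, a path is determined by its first variable and its length. Summing over $F$ and averaging over $\sigma$ with \eqref{eq:Z}, we get
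\[
\Big\|\frac{d\widetilde\calP}{d\calQ}\Big\|_2^2\le e^{4m\gamma s}\Big(1+\frac{\gamma s}{1-s}\Big)^{2m}Z(\calF)=e^{O(sn)}Z(\calF).
\]
Here $s^2=n^{\alpha-1+o(1)}$ and $\alpha<1/(t-\delta)$. So $s\to0$, and Lemma~\ref{lmm:count}(ii) with $t-\delta$ in place of $t$ gives $Z(\calF)=1+o(1)$. By Jensen's inequality, $\KL(\widetilde\calP\|\calQ)=o(n)$.

\textbf{Case 2:} $\alpha=1$. Now $\calF$ consists of forests whose components have at most $1/\delta$ nodes, so it has $n^{O(1)}$ isomorphism classes. Under $\widetilde\calP$, the graphs $A$ and $B$ are independent given the class of $H$, and they have a common marginal $\mu_A$. Their mutual information is therefore $O(\log n)$, and
\[
\KL(\widetilde\calP\|\calQ)=2\KL(\mu_A\|\calG(n,q))+O(\log n).
\]

Let $d(\cdot\|\cdot)$ be the binary relative entropy, and let $z(x)=q'+(1-q')x$, so that $z(\gamma)=q$. The functions $d(z(x)\|q)$ and $d(x\|\gamma)$ vanish at $x=\gamma$ together with their first derivatives. On $(0,\gamma]$, the ratio of their second derivatives is
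\[
\frac{(1-q')x}{z(x)}\le\frac{(1-q')\gamma}q\le s .
\]
Hence $d(z(x)\|q)\le s\,d(x\|\gamma)$ on $[0,\gamma]$. Given the earlier coordinates of both $H$ and $A'$, the probability that $A_e=1$ is $z(x_e)$. The chain rule, convexity and \eqref{eq:harris} now yield
\[
\KL(\mu_A\|\calG(n,q))\le\sum_e\E\,d(z(x_e)\|q)\le s\sum_e\E\,d(x_e\|\gamma)=s\,\KL(\mu\|\calG(n,\gamma))=sK .
\]

In both cases, letting $\epsilon\to0$ in \eqref{eq:reduce} gives $-\log\calR\le(1\vee2s)\,nJ_t(\lambda)+o(n)$. Section~\ref{sec:scan} and Proposition~\ref{prop:J} give the remaining claims.\qed

\section{Conclusion and Open Questions}

We have found the rates at which the optimal testing error approaches its limits on the two sides of the detection threshold, together with tests that attain them. Two questions about the exponent remain.
\begin{enumerate}
\item What is the exponent at bounded degree when $1/2<s<1$? Some restriction on $s$ in Theorem~\ref{thm:above}(c) is necessary. At $s=1$, the test that rejects when $A$ and $B$ are isomorphic has no type II error. A type I error requires either that the test of Section~\ref{sec:scan} rejects, or that $\Phi_1(A),\Phi_1(B)\le\delta n$. So the exponent at $s=1$ is $2J_1(\lambda)$, which is the upper end of our range.
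\item Can the variational problem \eqref{eq:variational} be solved explicitly for $t>1$?
\end{enumerate}

\appendix
\section{Facts on the Maximal Subgraph Density}\label{app}

Throughout, $H\sim\calG(n,\lambda/n)$ with $\lambda$ fixed. The events in Proposition~\ref{prop:J} force $O(n)$ edges. So replacing $\lambda_n$ by $\lambda$ changes their probabilities only by a factor $e^{o(n)}$.

\subsection{Concentration}

For $t>1$, a union bound and the Chernoff bound give constants $C,\beta>0$ such that
\begin{equation}\label{eq:small}
\Prob\{\exists S:|S|=k,\ e_H(S)>tk\}\le\big(C(k/n)^{t-1}\big)^k\le e^{-k},\qquad1\le k\le\beta n .
\end{equation}
The middle terms sum to $o(1)$. Next, the edge exposure martingale of $\Phi_t(H)$ has increments bounded by $1$ and total conditional variance at most $\lambda n$. By Freedman's inequality, for every $t$ and every fixed $\eta>0$,
\begin{equation}\label{eq:conc}
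\Prob\{|\Phi_t(H)-\E\Phi_t(H)|\ge\eta n\}\le e^{-\Omega(n)} .
\end{equation}

Let $t>t'>\theta(\lambda)$. Then $\Phi_{t'}(H)=0$ with high probability. A set with $|S|>\beta n$ and $e_H(S)>t|S|$ forces $\Phi_{t'}(H)\ge(t-t')\beta n$. Hence \eqref{eq:small} and \eqref{eq:conc} give, for $0<c<1$,
\begin{equation}\label{eq:upper}
\Prob\{\exists S:|S|\ge n^c,\ e_H(S)>t|S|\}=O(e^{-n^c}).
\end{equation}

\subsection{Lowering the density by deleting few edges}

An \emph{allocation} on a graph $\Gamma$ splits the unit mass of each edge between its endpoints. The \emph{load} $z_v$ is the total mass received by $v$. We use a \emph{balanced} allocation, that is, one minimizing $\sum_vz_v^2$; see \cite{AS16}. In it, no edge gives mass to an endpoint whose load exceeds that of the other endpoint. So the set $\{v:z_v>t\}$ receives mass only from its internal edges. Every set receives all the mass of its internal edges. It follows that
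\begin{equation}\label{eq:loads}
\Phi_t(\Gamma)=\sum_v(z_v-t)_+ .
\end{equation}

\begin{lemma}\label{lmm:repair}
Given $t\ge1$, $\eta>0$ and $\Delta\ge1$, there are $g\in\mathbb N$ and $\delta>0$ with the following property. Let $\Gamma$ be a graph on $[n]$ with degrees at most $\Delta$, no cycle of length at most $g$, and $\Phi_t(\Gamma)\le\delta n$. Then one can delete at most $\eta n$ edges to obtain a graph with $\dens\le t-\delta$.
\end{lemma}

\begin{proof}
Let $\eta'=\eta/(2\Delta)$, and choose $g\ge2$ with $(1+\log g)/g\le\eta'$. Put
\[
c=\frac1{4g\Delta},\qquad a=\frac c{2(\Delta+1)^g},\qquad\delta=a(1\wedge\eta').
\]
Draw an arc $v\to w$ if the edge $vw$ gives mass at least $c$ to $v$. Call $v$ \emph{light} if $z_v\le t-c$. Let $N(v)$ be the set of nodes reachable from $v$ by at most $g$ arcs, including $v$.

If $|N(v)|<g$, then no arc leaves $N(v)$, and $N(v)$ induces a forest. Its total load is then at most $|N(v)|-1+c\Delta|N(v)|\le(1-c)|N(v)|$. So it contains a light node.

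Some set $W_1$ of at most $\eta'n$ nodes meets every $N(v)$ of size at least $g$. To see this, select each node independently with probability $(\log g)/g$, and then add each $v$ for which such an $N(v)$ was missed. The expected size is at most $n(1+\log g)/g$.

Let $W_2=\{v:z_v>t+a\}$. By \eqref{eq:loads}, $|W_2|\le\eta'n$. Delete all edges meeting $W_1\cup W_2$; there are at most $\eta n$ of them.

It remains to bound $e_\Gamma(S)$ for $S$ disjoint from $W_1\cup W_2$. Let $o_v$ be the mass that $v\in S$ receives from edges leaving $S$. Then
\[
(t+a)|S|-e_\Gamma(S)=\sum_{v\in S}(t+a-z_v+o_v),
\]
and every summand is nonnegative. From each $v\in S$ there is a directed path of length at most $g$ to a light node or to $W_1$. This path either stays in $S$ and ends at a light node, or leaves $S$ along an arc. Either way, some node of $S$ within distance $g$ of $v$ has summand at least $c$. A ball of radius $g$ has at most $(\Delta+1)^g$ nodes, so the sum is at least $2a|S|$. Thus $e_\Gamma(S)\le(t-a)|S|$.
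\end{proof}

\subsection{Proof of Proposition \ref{prop:J}}

\emph{Step 1: stability.} We show that for every $\epsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{eq:stable}
\Prob\{\Phi_t(H)\le\delta n\}\le e^{\epsilon n}\,\Prob\{\dens(H)\le t-\delta\}.
\end{equation}
The inequality then also holds for every smaller $\delta$.

Fix $\eta\in(0,\lambda/3)$. Let $G_\eta$ be the event that every set of at most $\beta n$ nodes meets at most $\eta n$ edges. For a small enough $\beta=\beta(\eta)>0$,
\[
\Prob(G_\eta^c)\le2^n(e\beta\lambda/\eta)^{\eta n}\le e^{-2\lambda n}.
\]
On $G_\eta$, at most $\beta n$ nodes have degree above $\Delta=\lceil4\eta/\beta\rceil$. So deleting at most $\eta n$ edges makes all degrees at most $\Delta$.

Take $g$ and $\delta$ from Lemma~\ref{lmm:repair}. The expected number of families of $j$ edge-disjoint cycles of length at most $g$ is at most $C^j/j!$, for a constant $C$. For $j=\lfloor\eta n/g\rfloor$ this is below $e^{-2\lambda n}$. If there is no such family, then deleting the edges of a maximal family removes all short cycles, at a cost of at most $\eta n$ edges.

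By Lemma~\ref{lmm:repair}, outside these two exceptional events, any $H$ with $\Phi_t(H)\le\delta n$ arises by adding at most $3\eta n$ edges to a graph with $\dens\le t-\delta$. Each added edge multiplies the probability of a graph by $\lambda/(n-\lambda)$. Therefore
\[
\Prob\{\Phi_t(H)\le\delta n\}\le2e^{-2\lambda n}+\Prob\{\dens(H)\le t-\delta\}\sum_{j\le3\eta n}\frac{(\lambda n)^j}{j!}.
\]
The sum is at most $(e\lambda/(3\eta))^{3\eta n}$. The first term is negligible, because the empty graph has probability at least $e^{-\lambda n}$. Taking $\eta$ small proves \eqref{eq:stable}.

\emph{Step 2: existence of the limit.} For a finite graph $\Gamma$, let $\mathsf U(\Gamma)$ be the law of the rooted component of a uniform node. We use two results on the local weak topology.
\begin{itemize}
\item \cite[Theorem 1.8]{BC15}: $\mathsf U(H)$ satisfies a large deviation principle with speed $n$ and good rate function $\mathcal I_\lambda(\mu)=\frac\lambda2-\frac d2\log\lambda-\Sigma(\mu)$. Here $d$ is the mean root degree under $\mu$, and $\Sigma$ is the entropy defined in that paper.
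\item \cite[Theorem 1]{AS16}: if $\mathsf U(\Gamma_k)\to\mu$ and $\mu$ has finite mean degree, then the empirical laws of the balanced loads of $\Gamma_k$ converge weakly to a law depending only on $\mu$.
\end{itemize}
Let $\mathcal M_t$ be the closure of $\{\mathsf U(\Gamma):\Gamma\text{ finite},\ \dens(\Gamma)\le t\}$. We claim that the limit \eqref{eq:J} exists and that
\begin{equation}\label{eq:variational}
J_t(\lambda)=\inf_{\mu\in\mathcal M_t}\mathcal I_\lambda(\mu).
\end{equation}
The required upper bound on $\Prob\{\dens(H)\le t\}$ is the large deviation bound for the closed set $\mathcal M_t$.

For the lower bound, fix $\mu\in\mathcal M_t$ and $\epsilon>0$. Take $\delta$ from \eqref{eq:stable}, and consider $G_\eta$ and $\beta(\eta)$ for a new $\eta\le\delta/2$. The mean degree of $\mu$ is at most $2t$, and by \eqref{eq:loads} its load law is supported on $[0,t]$. So $\mu$ has an open neighborhood $\mathcal O$ such that, whenever $\mathsf U(\Gamma)\in\mathcal O$, at most a fraction $\beta$ of the loads of $\Gamma$ exceed $t+\delta/2$. If $\mathsf U(H)\in\mathcal O$ and $G_\eta$ holds, those loads sum to at most $\eta n$. Then $\Phi_t(H)\le\delta n$ by \eqref{eq:loads}. Hence
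\[
\Prob\{\mathsf U(H)\in\mathcal O\}\le e^{-2\lambda n}+\Prob\{\Phi_t(H)\le\delta n\}\le2e^{\epsilon n}\,\Prob\{\dens(H)\le t\}.
\]
The left side is at least $e^{-n\mathcal I_\lambda(\mu)-o(n)}$. This proves \eqref{eq:variational}. The displayed inequalities of the proposition now follow from \eqref{eq:stable}.

\emph{Step 3: values.} Suppose $\theta(\lambda)>t'>t$. With high probability some set has density above $t'$, and by \eqref{eq:small} it has linear size. So $\Phi_t(H)=\Omega(n)$ with high probability, and \eqref{eq:conc} gives $J_t(\lambda)>0$.

Finally, the event that $H$ is a forest lies between $\{\dens(H)\le1-\delta\}$ and $\{\dens(H)\le1\}$. For $\lambda>1$, its probability is $\exp\{-n(\frac\lambda2-\log\lambda-\frac1{2\lambda})+o(n)\}$ by \cite[Theorem 2.4]{BCS07}. This gives the value of $J_1(\lambda)$.\qed

\end{document}
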